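# Randomized Partition Trees with Linear Query Time and No Rotation

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse randomized partition tree has cheap splits, but every query must first pass through a Walsh-Hadamard transform, and in high dimension this transform is the dominant cost. We ask whether the transform is needed, and how fast a query can be without it. We construct a randomized k-d tree in the original coordinates whose probability of missing the exact nearest neighbor obeys the bound known for the dense RP-tree, up to a constant factor and with no additive error. On data of bounded spread its depth is $O(d+\log n)$. We show that no k-d tree with this guarantee is so shallow on all data. Nevertheless, an index of $O(n+d)$ words searches our tree in expected time $O(d+\log^{1+\epsilon}n)$ on every dataset. For $\log^{1+\epsilon}n\le d\le n$ this is optimal, and it improves the $O(d\log d+\log n)$ time of randomly rotated k-d trees. The results hold in every $\ell_p$ norm with $1\le p<\infty$.

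## 1 Introduction

In nearest neighbor search, a set $S$ of $n$ points in $\mathbb R^d$ is preprocessed so that the point closest to a query $q$ can be found quickly. The randomized partition tree (RP-tree) splits $S$ recursively along random directions and sends $q$ to a single leaf. Dasgupta and Sinha [8] bounded its failure probability, for every dataset and every query, by a potential function of the distances from $q$ to the data. The tree takes $O(nd)$ words, and a query takes $O(d\log n)$ time.

Later work reduced these costs by transforming the query first. Sinha and Keivani [16], following the fast Johnson-Lindenstrauss transform [1], apply a randomized Walsh-Hadamard matrix and then split along sparse directions. Their analysis adds error terms to the RP-tree bound. Ram and Sinha [15] follow a fast random transform with coordinate splits and obtain query time $O(d\log d+\log n)$. When $d\ge\log^{2+\epsilon}n$, one can also apply the embedding of Ailon and Liberty [2] before building an RP-tree, which gives $O(d\log\log n)$. In high dimension, each of these methods spends more time on the transform than on the tree. The recent improvement to the fast Fourier transform [14] still leaves a superlinear cost. These transforms are also specific to Euclidean distance.

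This suggests a question. *Can the RP-tree guarantee be obtained with no rotation, in the time it takes to read the query?* Coordinate splits near the median do not give that guarantee [8], and classical k-d trees provably behave badly in high dimension [5]. We show that the answer is nonetheless yes. Let $\Delta$ be the *spread* of $S$, the ratio of its largest to its smallest interpoint distance. Our contributions are as follows.

- We give a k-d tree in the original coordinates that has the RP-tree guarantee and depth $O(d\log(2\Delta)+\log n)$ (Theorem 1). The construction works in every $\ell_p$ and needs no scale parameter.
- We show how to search this tree with $O(n+d)$ words in expected time $O(d+\log^{1+\epsilon}n)$, whatever the spread (Theorem 3). Unless $\log^{1-\epsilon}n<d<\log^{1+\epsilon}n$, the time is $O(d+\log n)$.
- We show that time $\Omega(d+\log n)$ is necessary for $d\le n$, and that the term $d\log\Delta$ in the depth is necessary up to a factor $\log\log n$ (Section 4).

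Several ingredients come from earlier work. Axis-aligned partitions of $\ell_p$ were used for approximate search by Andoni et al. [3], and Kush, Nikolov and Tang [11] used a Mazur map centered at the coordinate-wise median. The closest construction is from explainable clustering. Makarychev and Shan [13], and for general $p$ Makarychev, Papanikolaou and Shan [12], cut random coordinates at offsets $t$ from the median with density proportional to $t^{p-1}$. For fixed $p$, the analysis in [12] uses $O(d\log n)$ cuts to halve a diameter. We put offsets of this kind into a ternary search tree [6]. Our key lemma shows that $2(d+\log_2n)$ cuts on each path then reduce the diameter by any prescribed factor. Hierarchies of random partitions of shrinking diameter are due to Bartal [4], and entering a hierarchy through a crude approximate neighbor follows Har-Peled and Mendel [10].

Section 2 describes the tree, Section 3 analyzes it, Section 4 gives lower bounds, and Section 5 concludes.

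## 2 RP-trees and sweep trees

Throughout, $S$ has $n\ge2$ distinct points, $p\in[1,\infty)$ is fixed, and $\|\cdot\|$ is the $\ell_p$ norm. Real arithmetic, powers and comparisons have unit cost. Space bounds exclude the data itself. Probabilities refer to the preprocessing, with the query fixed in advance.

### 2.1 Overview of the RP-tree guarantee

Order the data as $x_{(1)},\dots,x_{(n)}$ by distance from $q$, and put $r_k=\|q-x_{(k)}\|$. The potential function of [8] is
$$\Phi_m=\frac1m\sum_{k=2}^m\frac{r_1}{r_k}.$$
For $p=2$, an RP-tree with leaf size $n_0$ misses $x_{(1)}$ with probability at most $\sum_m\Phi_m\ln(2e/\Phi_m)$, where $m$ runs over the sizes $(3/4)^tn$ down to $n_0$. Define
$$\Psi(q)=\sum_{k=2}^n\frac1k\cdot\frac{r_1}{r_k}.$$
Exchanging the two sums gives $\sum_m\Phi_m=\Theta(\Psi)$ for constant $n_0$. A failure probability of $O(\Psi)$ is therefore within a constant factor of the RP-tree bound, or below it. Our leaves will hold one point each.

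### 2.2 The sweep tree

A *sweep* visits the coordinates in order (Algorithm 1). Each node draws a random interval around the median of the current coordinate. Points inside the interval go to the *middle* child and advance to the next coordinate. The other points go to one of two *outer* children and are tested on the same coordinate again.

**Algorithm 1** Sweep$(X,i,w)$

1. If $|X|=1$ or $i>d$, return a leaf holding $X$.
2. Let $\mu$ be a median of the values $x_i$, $x\in X$, attained by a point of $X$.
3. Draw independent $\tau_-,\tau_+\ge0$ with $\Pr(\tau_\pm\ge t)=e^{-t^p}$. Set $I=[\mu-w\tau_-,\ \mu+w\tau_+]$.
4. Let $X_-,X_0,X_+$ be the points with $x_i$ to the left of, inside, and to the right of $I$.
5. Return the node $(i,I)$ with children Sweep$(X_-,i,w)$, Sweep$(X_0,i+1,w)$ and Sweep$(X_+,i,w)$.

The set $X_0$ is never empty. If $X_-$ or $X_+$ is empty, that child is omitted and the corresponding end of $I$ is moved to infinity. A node that has only a middle child is not stored. Since $|X_\pm|\le|X|/2$, a path through a sweep has at most $d$ middle steps and at most $\log_2|X|$ outer steps.

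The full tree is made of sweeps, each of which shrinks the diameter by a factor $\Lambda\ge2$.

**Algorithm 2** Build$(X,\Lambda)$

1. If $|X|=1$, return a leaf.
2. Let $\rho=\operatorname{diam}X$ and $w=\rho/\big(2\Lambda(\ln|X|)^{1/p}\big)$.
3. Repeat Sweep$(X,1,w)$ until the set in each of its leaves has diameter at most $\rho/\Lambda$. Call this sweep *accepted*.
4. Replace each leaf $X'$ of the accepted sweep by Build$(X',\Lambda)$, and return the result.

The *sweep tree* is Build$(S,2)$. A *cell* is a node at which a call to Build begins. A cell $u$ stores the diameter $\rho_u$ of its data and a pointer to one of its data points, its *representative* $c_u$. For $y\in S$ and $R>0$, let $u(y,R)$ be the first cell on the path of $y$ whose diameter is less than $R$.

Each stored node amounts to one or two binary coordinate splits. The sweep tree is thus an ordinary k-d tree with $n-1$ splits.

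## 3 Analysis of the sweep tree for nearest neighbor search

We outline the argument and then prove the main results. The auxiliary lemmas are stated at the end of the section and proved in the supplementary material.

### 3.1 Proof sketch

For $p>1$, the ends of $I$ seldom fall very close to the median. A cut is therefore likely to pass near a point only if that point is also likely to take an outer step. Outer steps halve the data, so they occur at most $\log_2|X|$ times. Lemma 4 turns this observation into a separation bound with no dependence on $d$. Summing that bound over the cells containing $x_{(1)}$ gives $O(\Psi)$.

When the spread is large, the path of $q$ can contain many sweeps. We skip the coarse ones by starting near a crude approximate neighbor. We stop before the very fine ones, where the guarantee would be vacuous. In high dimension this leaves $O(\log d)$ sweeps, which we group into a constant number of blocks. Within a block, most coordinates of $q$ are close to those of the block's representative. The outcome of most tests is then known in advance, and the whole block can be crossed in expected time $O(d)$.

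### 3.2 Proofs of the main results

**Theorem 1.** *The sweep tree can be built in expected polynomial time. It occupies $O(n)$ words and has binary depth at most $2d(1+\log_2\Delta)+2\log_2n$. For every $q\in\mathbb R^d$,*
$$\Pr\big(q\text{ does not reach the leaf of }x_{(1)}\big)\le34\,p\,\Psi(q).$$

*Proof.* There are at most $n-1$ accepted sweeps, and by Lemma 5(a) each needs at most two trials on average. Diameters at least halve from one cell to the next, so a path meets at most $1+\log_2\Delta$ sweeps. Each contributes at most $d$ middle steps, and the whole path has at most $\log_2n$ outer steps. This gives the depth bound.

For the failure bound we may assume $\Psi<1/34$. Since $\Psi\ge r_1/(2r_2)$, this gives $r_2>17r_1$.

Let the non-leaf cells on the path of $x_{(1)}$ have sizes $m_1,m_2,\dots$ and diameters $\rho_1,\rho_2,\dots$. Apply Lemma 5(a) to each of them, conditionally on the sweeps above it. The failure probability is at most
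$$8p\,r_1\,\mathbb E\sum_j\frac{\log_2m_j}{\rho_j}.$$

All points of the $j$-th cell lie within $r_1+\rho_j$ of $q$. Hence $\rho_j\ge r_k-r_1$ for $2\le k\le m_j$. Also
$$\log_2m=\sum_{k=2}^m\log_2\frac k{k-1}\le\sum_{k=2}^m\frac2k.$$
Using $\rho_{j+1}\le\rho_j/2$, we obtain for every outcome of the construction
$$\sum_j\frac{\log_2m_j}{\rho_j}\le\sum_{k=2}^n\frac2k\sum_{j:\,m_j\ge k}\frac1{\rho_j}\le\sum_{k=2}^n\frac4{k(r_k-r_1)}\le\frac{17}4\sum_{k=2}^n\frac1{k\,r_k}.$$
Multiplying by $8pr_1$ gives $34p\Psi$. □

If a bound in terms of the smallest interpoint distance is enough, one sweep suffices for any spread.

**Corollary 2.** *Let $R$ be the smallest interpoint distance in $S$. There is a randomized k-d tree with singleton leaves and depth at most $2(d+\log_2n)$ that misses $x_{(1)}$ with probability at most $8p\,(r_1/R)\log_2n$.*

*Proof.* Build$(S,2\Delta)$ ends after one accepted sweep. Apply Lemma 5(a). □

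We now remove the spread from the query time while keeping the full guarantee.

**Theorem 3.** *Fix $p$ and $\epsilon\in(0,1)$. Every dataset can be preprocessed, in expected polynomial time, into $O(n+d)$ words so that the following holds for every query $q$.*

1. *The search returns $x_{(1)}$ with probability at least $1-34p\Psi(q)$.*
2. *Its expected time is $O(d+\log n)$ if $d\ge\ln^{1+\epsilon}n$ or $d\le\ln^{1-\epsilon}n$. In all cases it is $O(d+\log^{1+\epsilon}n)$.*

*Proof.* The last claim follows from the preceding one by implicitly padding with zero coordinates. Put $\eta=\epsilon/6$. It then suffices to treat two cases:

- **(H)** $\ln n\le d^{1-3\eta}$. Set $N=d$.
- **(L)** $d\le(\ln n)^{1-\eta}$. Set $N=\ln n$.

In both cases $d\le N$ and $\ln n\le N$, and the target time is $O(N)$. We may assume that $N$ exceeds a large constant, since otherwise $n$ and $d$ are bounded.

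Let $\beta=N^{\eta/p}$. A non-leaf cell $u$ of the sweep tree has *level* $\ell\in\mathbb Z$ if $\beta^\ell\le\rho_u<\beta^{\ell+1}$. A *block* is a maximal connected set of equal-level cells in the tree of cells, together with their sweeps. A path meets at most one block of each level.

The data structure consists of the sweep tree and the structures of Lemmas 6, 7 and 8. The structure of Lemma 8 is built independently of the sweep tree. The procedure Locate is the slow exact search of Lemma 6.

**Algorithm 3** Search$(q)$

1. Obtain a point $y\in S$ from Lemma 8 and set $\delta=\|q-y\|$. If $\delta=0$, return $y$.
2. Let $\ell$ be the least integer with $\beta^\ell\ge N^2\delta$. Set $u=u(y,\beta^\ell)$.
3. If $q$ does not reach $u$, return Locate$(q)$.
4. If $u$ is a leaf, return its point.
5. If $\|q-c_u\|>2\rho_u$, return $c_u$.
6. If $2\rho_u<\delta/N^{21}$, return Locate$(q)$.
7. Move $u$ to the first cell on the path of $q$ below the block of $u$ (Lemma 7). Go to line 4.

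The cell chosen in line 2 is a leaf or the top of a block. It can be found by comparisons alone, because a cell of level $\ell'$ has diameter below $\beta^\ell$ exactly when $\beta^{\ell'}<N^2\delta$.

*Correctness.* After line 3, $u$ is always on the path of $q$. So the search returns the point in the leaf of $q$ unless it stops in line 5. Suppose that $\Psi<1/34$ and that this leaf holds $x_{(1)}$. Every non-leaf cell $u$ on the path then contains $x_{(1)}$ and another point. Thus $\rho_u\ge r_2-r_1>r_1$, and $\|q-c_u\|\le r_1+\rho_u<2\rho_u$. Line 5 never stops the search, and part 1 follows from Theorem 1.

*Cost of Locate.* Condition on $y$. By Lemma 5(b), line 3 calls Locate with probability at most $16p\log_2n/N^2=O(1/N)$. If line 6 calls it, then
$$r_1\le\|q-c_u\|\le2\rho_u<\delta/N^{21},$$
which has probability $O(1/N)$ by Lemma 8. A call costs $O(d\log n)=O(N^2)$, so the expected contribution is $O(N)$.

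*Remaining cost.* Lines 1–3 take $O(N)$ time, as does each execution of lines 4–6. Whenever line 7 is executed,
$$\delta/(2N^{21})\le\rho_u<\beta N^2\delta.$$
This range contains $O(p/\eta)$ levels. These levels are determined by $y$ and so are independent of the sweep tree. By Lemma 7 each costs $O(N)$ in expectation. □

The proofs above used the following lemmas. In Lemmas 7 and 8, the notation and assumptions are those of the proof of Theorem 3.

**Lemma 4.** *Let $|X|=m\ge2$, $x\in X$ and $z\in\mathbb R^d$. Let $f$ be the probability that $x$ and $z$ reach the same leaf of* Sweep$(X,1,w)$.

*(a) $f\ge1-p\,(\log_2m)^{1-1/p}\,\|z-x\|/w$.*

*(b) If $z\in X$, then $f\le\exp\big(-2^{1-p}\|z-x\|^p/w^p\big)$.*

**Lemma 5.** *(a) For a cell with $m\ge2$ points and diameter $\rho$, each trial in Algorithm 2 is accepted with probability at least $1/2$. The accepted sweep separates a given data point $x$ of the cell from a given $z\in\mathbb R^d$ with probability at most $4p\Lambda\,\|z-x\|\log_2m/\rho$.*

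*(b) For $y\in S$, $z\in\mathbb R^d$ and $R>0$, the probability that $z$ does not reach $u(y,R)$ in* Build$(S,\Lambda)$ *is at most $8p\Lambda\,\|z-y\|\log_2n/R$.*

**Lemma 6.** *With $O(n+d)$ additional words, a tree produced by Algorithm 2 supports three operations: finding $u(y,R)$ in time $O(\log n)$; deciding whether $q$ reaches a given node in time $O(d)$; and* Locate$(q)$*, which returns the point in the leaf of $q$ in time $O(d\log n)$.*

**Lemma 7.** *With $O(n)$ additional words, line 7 of Algorithm 3 can be implemented with the following property. Fix $q$ and a level $\ell$. Let $Z$ be the time needed to cross the level-$\ell$ block on the path of $q$, with $Z=0$ if there is no such block or if its top cell $u$ has $\|q-c_u\|>2\rho_u$. Then $\mathbb EZ=O(N)$.*

**Lemma 8.** *There is a randomized structure of $O(n+d)$ words that, given $q$, returns a point $y\in S$ in time $O(N)$. With probability $1-O(1/N)$ this point satisfies $\|q-y\|\le N^{21}r_1$.*

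## 4 Lower bounds

### 4.1 Query time

If $q\in S$, then $\Psi(q)=0$. A method with failure probability $O(\Psi)$ must therefore identify each data point with probability one. If $S$ contains the standard basis vectors and $q$ is a random one of them, this requires reading $\Omega(d)$ coordinates on average.

Suppose also that the method, like ours, obtains discrete information about $q$ only by comparing computed real values. It must distinguish $n$ answers, so it makes $\Omega(\log n)$ comparisons on average for a random $q\in S$. Hence time $O(d+\log n)$ is optimal for $d\le n$.

### 4.2 Depth

The next result shows that walking down from the root cannot give Theorem 3. A related obstruction to shallow trees is known in explainable clustering [9].

**Proposition 9.** *Fix $C\ge1$. For all $d\ge2$ and $s\ge1$ there is a dataset with $n=d(2s+1)+1$ and $\log\Delta=O(s\log\log n)$ that has the following property. Every randomized binary k-d tree with at most one point per leaf, and with failure probability at most $C\Psi(q)$ for all $q$, has expected depth at least $ds/2$. This depth is both $\Omega(n)$ and $\Omega(d\log\Delta/\log\log n)$.*

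*Proof.* Put $b=1+4C\ln n$ and
$$S=\{0\}\cup\{b^je_i:1\le i\le d,\ 0\le j\le2s\}.$$
Then $\Delta\le2b^{2s}$. Let $T(i,j)$ be the depth of the node that separates $b^je_i$ from $0$. That node splits coordinate $i$, and $T(i,j)$ is nonincreasing in $j$.

Take $i'\ne i$, $j\ge1$ and $q=b^je_i+b^{j-1}e_{i'}$. The point $b^je_i$ is at distance $b^{j-1}$ from $q$. Every other data point differs from $q$ by at least $b^j-b^{j-1}$ in coordinate $i$. Hence $C\Psi(q)\le C\ln n/(b-1)=1/4$.

If $T(i',j-1)<T(i,j)$, then $q$ does not reach the leaf of $b^je_i$. This event therefore has probability at most $1/4$. Ties between different coordinates are impossible. Applying the bound twice, we find that for $j\ge2$,
$$T(i,j)<T(i',j-1)<T(i,j-2)$$
with probability at least $1/2$. Summing over $j=2,4,\dots,2s$ shows that the path of $0$ has at least $s/2$ splits on coordinate $i$ in expectation. Now sum over $i$. □

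## 5 Conclusion

The RP-tree guarantee does not require a rotation, dense directions or Euclidean distance. A k-d tree in the original coordinates attains it, and in high dimension that tree can be searched in linear space and in expected time linear in $d$.

Our results are theoretical. The constants in Theorem 3 are large, and we have not optimized the preprocessing. For unbounded spread and $\log^{1-\epsilon}n<d<\log^{1+\epsilon}n$, we do not reach $O(d+\log n)$, and the Euclidean time bound of [15] can be smaller than ours. Whether $O(d+\log n)$ is attainable in that range remains open.

## Supplementary material

### A Proof of Lemma 4

Assume $z\ne x$, and put $a_i=|z_i-x_i|/w$. Consider a call on coordinate $i$, with $I$ as drawn in line 3 of Algorithm 1. Let $\pi_0$ be the probability that $x_i$ and $z_i$ both lie in $I$. Let $\pi_1$ be the probability that both lie beyond the same end of $I$.

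If the two values are weakly on the same side of $\mu$, at distances $wt$ and $w(t+a_i)$ from it, then
$$\pi_0=e^{-(t+a_i)^p},\qquad\pi_1=1-e^{-t^p}.\tag{1}$$
If they are on opposite sides, at distances $wt$ and $wt'$ with $t+t'=a_i$, then $\pi_0=e^{-t^p-t'^p}$. In this case
$$e^{-a_i^p}\le\pi_0\le e^{-2^{1-p}a_i^p},\qquad\pi_1=0.\tag{2}$$

**(a)** Put $h=\log_2m\ge1$ and $\theta=\|z-x\|/(wh^{1/p})$. The claim is that $f\ge1-ph\theta$, so assume $\theta<1$. Let $\lambda=(1-\theta)^{1-p}$ and $\kappa=\theta^{1-p}$, both of which are at least $1$. Convexity gives $(t+a)^p\le\lambda t^p+\kappa a^p$ for $t,a\ge0$. In case (1), therefore,
$$e^{\kappa a_i^p}\pi_0\ge e^{-\lambda t^p}=(1-\pi_1)^\lambda\ge1-\lambda\pi_1.$$
Together with (2), this shows that in both cases
$$e^{\kappa a_i^p}\pi_0+\lambda\pi_1\ge1.\tag{3}$$

We claim that whenever $x\in Y$, the points $x$ and $z$ stay together in Sweep$(Y,i,w)$ with probability at least
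$$L(|Y|,i)=\lambda^{-\log_2|Y|}\exp\Big(-\kappa\sum_{j\ge i}a_j^p\Big).$$
We use induction along the recursion. At a leaf the claim holds because $L\le1$. At any other call there are two ways to stay together.

- With probability $\pi_0$, both values lie in $I$. Both points go to the middle child, whose bound is at least $e^{\kappa a_i^p}L(|Y|,i)$.
- With probability $\pi_1$, both points go to the same outer child, which exists because it contains $x$. It has at most $|Y|/2$ points, so its bound is at least $\lambda L(|Y|,i)$.

Moving an end of $I$ to infinity spoils neither event. Inequality (3) completes the induction.

Finally, $\kappa\sum_ja_j^p=\theta h$. Hence
$$f\ge(1-\theta)^{(p-1)h}e^{-\theta h}\ge(1-\theta)^{ph}\ge1-ph\theta.$$

**(b)** In case (1), $(t+a_i)^p\ge t^p+a_i^p$, so $\pi_0\le(1-\pi_1)e^{-a_i^p}$. Together with (2), this gives in both cases
$$e^{2^{1-p}a_i^p}\pi_0+\pi_1\le1.\tag{4}$$

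Both points are now data points, so omitting empty children does not change their routes. A call containing both stops only when $i>d$. The same induction, with (4) in place of (3), shows that they stay together from coordinate $i$ onward with probability at most $\exp(-2^{1-p}\sum_{j\ge i}a_j^p)$. Take $i=1$. □

### B Proof of Lemma 5

**(a)** By Lemma 4(b) and the choice of $w$, two data points at distance more than $\rho/\Lambda$ share a leaf with probability at most $m^{-2}$. A union bound over pairs shows that a trial is accepted with probability at least $1/2$. Conditioning on acceptance therefore at most doubles the expectation of any nonnegative variable. By Lemma 4(a), the separation probability is at most
$$2p(\log_2m)^{1-1/p}\cdot\frac{2\Lambda(\ln m)^{1/p}\,\|z-x\|}{\rho}\le\frac{4p\Lambda\,\|z-x\|\log_2m}{\rho}.$$

**(b)** Apply (a) successively to the cells on the path of $y$ that have diameter at least $R$. The reciprocals of their diameters sum to at most $2/R$. □

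### C Proof of Lemma 6

These are standard constructions. The tree has $O(n)$ stored nodes.

For the first operation, decompose the tree of cells into heavy paths and store each path as an array. Starting from the leaf of $y$, climb through $O(\log n)$ path heads. Diameters are monotone along a path, so one binary search then finds $u(y,R)$.

For the second, note that the points reaching a node form a box. Choose the residue modulo $d$ that is least frequent among node depths, and store the box of every node whose depth has that residue. This takes $O(n/d)\cdot O(d)$ words. To test a node, climb at most $d$ steps to a stored box or to the root, checking each split on the way. Then check the box.

For Locate, note that a tree of maximum degree four with at least two nodes has an edge that leaves at most $4/5$ of the nodes on either side. Store a recursive decomposition by such edges. Testing whether $q$ reaches the lower end of the edge tells us which side contains its leaf. So $O(\log n)$ tests suffice. □

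### D Proof of Lemma 7

A path crosses at most $1+\log_2\beta=O(\log N)$ sweeps in one block. In case (L), walking through them takes time $O(d\log N+\log n)=O(N)$. Assume case (H) from now on.

*Preprocessing.* For a block of level $\ell$, let $c$ be the representative of its top cell, and set
$$\gamma=\beta^{\ell+1}d^{-(1-\eta)/p}.$$
Call a node $(i,I)$ of the block *marked* if $[c_i-\gamma,c_i+\gamma]\not\subset I$.

A *run* is a maximal chain of stored nodes of one sweep joined by middle edges. Coordinates strictly increase along a run. Store each run as an array, together with the list of its marked nodes. This takes $O(n)$ words in total.

*Crossing a block.* In time $O(d)$, compute the sorted list $K=\{i:|q_i-c_i|>\gamma\}$. Since $\|q-c\|<2\beta^{\ell+1}$,
$$|K|\le2^pd^{1-\eta}.$$

At an unmarked node whose coordinate is not in $K$, the query takes the middle edge. In a run it therefore suffices to test the marked nodes and the nodes with coordinate in $K$. We test them in increasing order of coordinate, finding the latter by binary search. At the first outer step we move to the outer child. If there is no outer step, we move to the middle child of the last node of the run.

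Coordinates never decrease within a sweep. So $K$ is scanned once per sweep, with at most one repeated element for each outer step.

Suppose a marked node is tested, its coordinate $i$ is not in $K$, and $q$ takes the middle edge. Then an end of $I$ lies within $2\gamma$ of $q_i$. Let $V$ be the number of nodes on the path of $q$, in a given sweep, that have an end within $2\gamma$ of the tested coordinate of $q$. Crossing that sweep takes time
$$O\big((|K|+\log n+V)\log d\big).$$

*Expected time.* Condition on the sweeps above the given one. Its width $w$ is at least $\beta^\ell/(4d^{(1-3\eta)/p})$, so $\gamma/w\le4d^{-\eta/p}$.

The density $pt^{p-1}e^{-t^p}$ of $\tau_\pm$ is at most $p$. In a single trial, each call on the path of $q$ therefore contributes to $V$ with conditional probability at most $8p\gamma/w$. There are at most $d+\log_2n$ such calls, and acceptance at most doubles the expectation. Hence $\mathbb EV=O(d^{1-\eta/p})$.

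Summing over the $O(\log d)$ sweeps gives $\mathbb EZ=O(d+d^{1-\eta/p}\log^2d)=O(d)$. □

### E Proof of Lemma 8

We first reduce the dimension, allowing polynomial distortion. We then improve a crude neighbor in a constant number of stages.

**Step 1: a sparse sketch.** We find a matrix $A$ with $M=O(N^{1-\eta})$ rows and $O(d)$ nonzero entries such that
$$\|Az\|_2\le N^2\|z\|\ \ \text{for all }z,\qquad\|Az\|_2\ge N^{-3}\|z\|\ \ \text{for }z\in S-S.\tag{5}$$
In case (L) the identity matrix works.

In case (H), put $M=\lceil d^{1-\eta}\rceil$, $k=\lceil3/\eta\rceil$ and $s=\lceil3\log_2n\rceil$. Join each column by $k$ edges to independent uniformly random rows. Reveal the edges of a set of $j\le s$ columns one at a time. Each edge repeats an earlier row with conditional probability at most $ks/M=O(d^{-2\eta})$. The probability that some such set has more than $kj/4$ repeats is at most
$$\sum_{j\ge1}\Big(2^kd\,(ks/M)^{k/4}\Big)^j=O(d^{-1/2}).$$
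Suppose that no such set exists. Give each edge an independent random sign, and let each entry of $A$ be the sum of the signs of the corresponding edges. Then $\|Az\|_2\le k\|z\|_1\le kd\|z\|$, which gives the first part of (5).

For the second part, fix $z$ with $\|z\|_\infty=1$. Let $z'$ be its restriction to the $s$ coordinates of largest magnitude. There are two cases.

*Case 1: all $s$ magnitudes are at least $1/(4d)$.* These columns touch at least $3ks/4\ge s$ rows. Each such entry of $Az$ has magnitude at least $1/(4d)$ with probability at least $1/2$, independently of the others. So $\|Az\|_\infty\ge1/(4d)$, except with probability $2^{-s}\le n^{-3}$.

*Case 2: one of them is smaller.* Then $\|z-z'\|_1<1/4$. We use the expander argument of [7]. List the $s$ columns by decreasing magnitude, and give each edge of column $i$ the weight $|z_i|$. The first $j$ columns have at most $kj/4$ repeats, for every $j\le s$. By summation by parts, the repeats have total weight at most $k\|z'\|_1/4$.

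Each entry of $Az'$ has magnitude at least the weight of its first edge minus the weight of its repeats. Hence $\|Az'\|_1\ge k\|z'\|_1/2\ge k/2$. It follows that $\|Az\|_1\ge k/4$, and again $\|Az\|_\infty\ge1/(4d)$.

By a union bound over pairs of data points, with probability at least $1/2$ we have
$$\|Az\|_2\ge\frac{\|z\|_\infty}{4d}\ge\frac{\|z\|}{4d^2}\qquad\text{for all }z\in S-S.$$
This implies the second part of (5). We check it directly and resample until it holds.

Suppose $Ay$ is an $N^{15}$-approximate Euclidean nearest neighbor of $Aq$ in $AS$. Then
$$\|A(y-x_{(1)})\|_2\le2N^{15}\|A(q-x_{(1)})\|_2\le2N^{17}r_1.$$
By (5), $\|q-y\|\le(2N^{20}+1)r_1\le N^{21}r_1$, as required.

It remains to find such a point. For the rest of the proof, all points are replaced by their images under $A$, and all distances are Euclidean. We do not store these images. The few that a query needs are computed in time $O(N)$ each. Let $x$ be the nearest neighbor of $q$ in this space, and let $r=\|q-x\|_2$.

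**Step 2: selection by one projection.** Let $Y$ be a set of at most $m$ points, and let $g$ be an independent standard Gaussian vector. By a union bound, with probability at least $1-2/N$, every $y\in Y$ satisfies
$$\frac{\|q-y\|_2}{mN}\le|g^\top(q-y)|\le mN\,\|q-y\|_2.$$
On this event, the point minimizing $|g^\top(q-y)|$ is an $(mN)^2$-approximate nearest neighbor within $Y$.

Apply this first to the whole dataset, whose projections are stored in sorted order. In time $O(M+\log n)$ we obtain an $\alpha_0$-approximate neighbor, where $\alpha_0=e^{4N}\ge(nN)^2$.

**Step 3: improving the approximation.** Put $t=\lceil N^\eta\rceil$ and $\alpha_{j+1}=N^7\alpha_j^{1/t}$. Stage $j$ turns an $\alpha_j$-approximate neighbor $y$ into an $\alpha_{j+1}$-approximate one. It uses two fresh independent objects:

- a tree built on the sketched data by Algorithm 2, with $p=2$ and $\Lambda=2\alpha_j^{1/t}$;
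- a Gaussian vector, with the projections of all data points stored.

Compute $\delta=\|q-y\|_2$. If $\delta=0$, keep $y$. Otherwise start at $u(y,\Lambda N^2\delta)$ and route $q$ downward through $t$ sweeps, or until it reaches a leaf. Among the representatives of the at most $t+1\le N$ cells met, select one by Step 2. The stage takes time $O(N+tM+\log n)=O(N)$.

Suppose $0<\delta\le\alpha_jr$. By Lemma 5(b), with probability $1-O(1/N)$, the path of $q$ from the root contains both $u(y,\Lambda N^2\delta)$ and $u(x,\Lambda N^2r)$. They are then the first cells on that path with diameter below the two respective thresholds. Since $r\le\delta\le\Lambda^tr$, the second cell equals the first or lies at most $t$ sweeps below it. Its representative is therefore a candidate, and it is within $(\Lambda N^2+1)r$ of $q$.

Selection loses a further factor of at most $N^4$, except with probability $2/N$. Since $N^4(\Lambda N^2+1)\le\alpha_{j+1}$, the stage succeeds with probability $1-O(1/N)$.

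After $J=\lceil1/\eta\rceil$ stages,
$$\ln\alpha_J\le\frac{4N}{t^J}+14\ln N\le15\ln N.$$
Since $J$ is constant, the total time is $O(N)$, the space is $O(n+d)$, and the failure probability is $O(1/N)$. □
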